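# 1. HEADINGS

Claude

*Autonomous unpublished manuscript*

## 1.1. TITLE

**Bound improving sequences with a moving cut: convergence on every finite set, in polynomially many steps for 0-1 LP's with a fixed number of constraints**

## 1.2. ABSTRACT

Bárcia's bound improving sequence repeatedly computes a Lagrangean dual under one side constraint, a cut on the objective. It reaches the optimum under a hypothesis on the level sets of the objective. Even then it may need exponentially many steps, with only two constraints.

We keep a single side constraint but let its direction change. The sequence then reaches the optimum of every feasible problem on a finite set, with no further hypothesis. For linear problems on any subset of $\{0,1\}^n$, with a fixed number $m\ge2$ of constraints, it takes $O((nL)^{m-1})$ steps for $L$-bit integer data and $O((n^2\log n)^{m-1})$ steps for arbitrary real data.

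For integer data of polynomial magnitude the exponent $m-1$ is optimal. On suitable subsets of the cube, every such sequence of linear cuts needs $n^{m-1-o(1)}$ steps. So does every algorithm that sees the subset only through linear subproblems with one side constraint. These bounds count subproblems, not running time.

## 1.3. KEYWORDS

Lagrangean Duality, Dual Cuts, Knapsack Subproblems, Iteration Bounds

# 2. TEXT

## 2.1. INTRODUCTION

Let $X$ be a finite set, $f:X\to\mathbb R$, $g:X\to\mathbb R^m$ and $b\in\mathbb R^m$. We study

$$v=\min\{f(x):\ g(x)\ge b,\ x\in X\}.\tag{1}$$

The feasible set $S$ is assumed nonempty. We write $s=g-b$ for the slacks, and take $m\ge2$, repeating a constraint if necessary.

Bárcia [1] starts from a bound $l(0)\le v$ and iterates

$$l(k+1)=\max_{d\ge0}\ \min\{f(x)-d\,s(x):\ x\in X,\ f(x)\ge l(k)\}.\tag{2}$$

His main theorem uses the following hypothesis.

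**(H)** For each $p<v$, if the convex hull of $\{s(x):x\in X,\ f(x)=p\}$ contains a nonnegative vector, then so does the set itself.

Under (H) he proves that (2) converges to $v$, and that some minimizer of the final subproblem solves (1). He also proves that finitely many steps suffice, and he closes by suggesting that deeper dual cuts should make the method much faster.

Later versions deal with fixed points below $v$ by enumeration. Bárcia and Holm [2] let constraints play the role of the objective so as to meet fewer fixed points. Bárcia and Paixão [3] avoid some of the enumeration by surrogate duality. Li, Wang and Sun [4] develop objective level cuts for separable and polynomial problems. The lexicographic cutting plane method of Conforti et al. [5] needs no hypothesis like (H), but it accumulates cuts and can use $2^n-1$ of them. We know of no polynomial bound on the number of steps for any of these methods.

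In this note we allow the function being bounded to change from step to step. Theorem 1 removes (H), with no enumeration step, and makes *every* minimizer of the final subproblem optimal. Theorem 2 gives a polynomial number of steps for 0-1 LP's with fixed $m$. Theorem 3 gives the matching lower bound. Some change in the recursion is unavoidable: Section 2.3.1 shows that (2) can stall without (H), and can take $2^{n-1}$ steps with it.

The upper bounds use several known devices:

- Hansen and Podolskii [6] and Nederlof, van Leeuwen and van der Zwaan [7] write a 0-1 inequality as a union of polynomially many equations, and merge equations by large multipliers. For fixed $m$, this already reduces a 0-1 LP to polynomially many separate equality problems. Our ladders in Section 2.3 are an ordered form of their decomposition.
- Advancing a valid inequality one face at a time, and scaling its coefficients, are familiar from bounds on the Chvátal rank [8].
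- Galesi, Pudlák and Thapen [9] store the state of a lexicographic search in one inequality.

What is new here is that the whole process can be carried by a chain of Lagrangean bounds, each using only the preceding cut, and that the resulting exponent is optimal. We work in the original variables throughout. Classical aggregation [10] collapses all the constraints into one equation, but only after enlarging $X$ by slack variables.

## 2.2. BOUND IMPROVING SEQUENCES WITH A MOVING CUT

For $S\subseteq Y\subseteq X$, a function $h$ on $X$ and $d\ge0$, put

$$G[h,d,Y]=\min_{x\in Y}\,[h(x)-d\,s(x)],\qquad F[h,Y]=\max_{d\ge0}G[h,d,Y].$$

By weak duality $G[h,d,Y]\le\min_S h$. The maximum is therefore that of a bounded linear program, and it is attained.

Take $l(0)\le v$, possibly $-\infty$, and $X(0)=\{x\in X:f(x)\ge l(0)\}$. A *step* chooses a function $h_k$ and sets

$$\beta_k=F[h_k,X(k)],\qquad X(k+1)=\{x\in X:\ h_k(x)\ge\beta_k\}.\tag{3}$$

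The previous cut is discarded. Every $X(k)$ contains $S$, so

$$l(k+1)=\max\{l(k),\ F[f,X(k)]\}$$

defines a nondecreasing sequence of lower bounds on $v$. The choice $h_k=f$ gives (2). We say that the sequence *closes the gap in $k$ steps* if $f\ge v$ on $X(k)$. In that case $l(k+1)=v$.

With each $h_k$ we shall prescribe a multiplier $d_k$, and we call $G[h_k,d_k,X(k)]$ the *subproblem* of the step. The proofs use only

$$G[h_k,d_k,X(k)]\le\beta_k\le F[h_k,X(k)].\tag{4}$$

Thus the results remain true if $\beta_k$ is simply the value of the subproblem, with no search over multipliers.

Let $P$ be the number of values of $f$ on $X$ that lie between $l(0)$ and $v$, inclusive. Let $N_i$ be one plus the number of positive values of $s_i$ on $X$. Empty products equal 1.

**THEOREM 1.** *For every feasible problem (1) on a finite set, the $h_k$ can be chosen, without knowledge of $v$, as linear combinations of $1,f,g_1,\dots,g_{m-1}$ so that (3) closes the gap in at most $2PN_1\cdots N_{m-2}$ steps. Every minimizer of the last subproblem is an optimal solution of (1).*

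We need one definition and two lemmas.

A *ladder* for constraint $i$ is a list of functions $e^i_1,\dots,e^i_N$ on $X$, called rungs, such that $e^i_1=s_i$ and, for all $x\in X$ and all $j$:

- **(L1)** if $e^i_j(x)=0$, then $s_i(x)\ge0$;
- **(L2)** if $e^i_j(x)>0$, then $j<N$ and $e^i_{j+1}(x)\ge0$.

In particular, the last rung is never positive.

Given a finite family of functions on $X$, choose $0<\mu\le U$ so that all their nonzero values have modulus in $[\mu,U]$. Choose $M\ge1+U/\mu$. For members $u_0,\dots,u_q$ of the family, write

$$\langle u_0,\dots,u_q\rangle=\sum_{a=0}^qM^{q-a}u_a .$$

**LEMMA 1.** *If the numbers $u_a(x)$ are not all zero, then $\langle u_0,\dots,u_q\rangle(x)$ has modulus at least $\mu$ and has the sign of the first nonzero one.*

**PROOF.** Use induction on $q$ and the identity $\langle u_0,\dots,u_q\rangle=M\langle u_0,\dots,u_{q-1}\rangle+u_q$. If the first term vanishes at $x$, the claim is clear. Otherwise its modulus is at least $M\mu\ge U+\mu$, while $|u_q(x)|\le U$. //

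**LEMMA 2.** *Suppose constraints $1,\dots,m-2$ have ladders of lengths $N_1,\dots,N_{m-2}$. Let $e$ be a function that is nonnegative on the current set $X(k)$. After at most $2N_1\cdots N_{m-2}$ further steps we reach a set $X(k')$ for which one of the following holds:*

*(a) $e>0$ on $X(k')$;*

*(b) $e\ge0$ on $X(k')$, and every minimizer $y$ of the last subproblem is feasible and has $e(y)=0$.*

*The functions used in these steps are linear combinations of $e$, the rungs and $s_{m-1}$.*

We call these steps a *sweep* of $e$.

**PROOF.** Choose $M$ for the family formed by $e$, all the rungs, $s_{m-1}$ and $-s_m$. For a tuple $\tau=(j_1,\dots,j_{m-2})$ with $1\le j_i\le N_i$, put

$$K_\tau=\langle e,\ e^1_{j_1},\dots,e^{m-2}_{j_{m-2}}\rangle .$$

If $m=2$ there is one tuple, the empty one, and $K_\tau=e$. We visit the tuples in lexicographic order and spend two steps on each.

*Loading step.* Take $h=MK_\tau+s_{m-1}$. Below we give a multiplier for which the subproblem has nonnegative value. By (4), the new set $Y$ then satisfies $h\ge0$. By Lemma 1,

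$$K_\tau\ge0\ \text{ on }Y,\qquad s_{m-1}(x)\ge0\ \text{ if }x\in Y\text{ and }K_\tau(x)=0.\tag{5}$$

*Test step.* Take $h=MK_\tau$, with the $m$-th unit vector as multiplier. Let $\beta$ be the resulting bound, and let $y$ be any minimizer of $MK_\tau-s_m$ on $Y$. Then

$$\beta\ \ge\ MK_\tau(y)-s_m(y)\ \ge\ -U\ >\ -M\mu .$$

So $K_\tau>-\mu$ on the new set. By Lemma 1, $K_\tau\ge0$ there, and hence $e\ge0$ there.

Suppose $\beta\le0$. Then $MK_\tau(y)-s_m(y)\le0$. Together with (5) and Lemma 1, this forces $K_\tau(y)=0$ and $s_m(y)\ge0$. All the entries of $K_\tau$ therefore vanish at $y$. Thus $e(y)=0$, constraints $1,\dots,m-2$ hold at $y$ by (L1), and constraint $m-1$ holds by (5). We stop with (b).

Suppose $\beta>0$. Then $K_\tau>0$ on the new set. If $\tau$ is the last tuple, none of its rungs is ever positive, so $e>0$ on the new set and we stop with (a). Otherwise we pass to the next tuple.

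*The loading multipliers.* For the first tuple every rung is a slack. Take $d_a=M^{m-1-a}$ for $a\le m-1$, and $d_m=0$. Then $h-ds=M^{m-1}e$, which is nonnegative on $X(k)$.

Now consider the successor of a tuple $\tau$. Let $i$ be the last index with $j_i<N_i$. The successor raises $j_i$ by one and resets the later indices to 1. Take $d_a=M^{m-1-a}$ for $i<a\le m-1$, and $d_a=0$ otherwise. Then

$$h-ds=M^{m-1-i}\,\langle e,\ e^1_{j_1},\dots,e^{i-1}_{j_{i-1}},\ e^i_{j_i+1}\rangle .\tag{6}$$

Let $x$ be in the current set. Since $K_\tau(x)>0$, the first nonzero entry of $K_\tau$ at $x$ is positive. It cannot come after $e^i_{j_i}$, because the later entries are last rungs. If it comes before $e^i_{j_i}$, then (6) is positive at $x$. If it is $e^i_{j_i}$, then (6) is nonnegative at $x$ by (L2). The subproblem therefore has nonnegative value. //

**PROOF OF THEOREM 1.** Let $0=t_1<\dots<t_{N_i}$ consist of zero and the positive values of $s_i$. The functions $s_i-t_j$ form a ladder for constraint $i$.

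Let $p$ be the minimum of $f$ on the current set, and sweep $e=f-p$. The current set contains $S$, so $p\le v$. In case (a), the minimum of $f$ on the new set exceeds $p$, and we repeat. The first value of $p$ is at least $l(0)$, so case (b) occurs within $P$ sweeps.

In case (b), every minimizer of the last subproblem is feasible with value $p\le v$. Hence $p=v$, these minimizers are optimal, and $f\ge v$ on the final set. //

A step with $h=f$ preserves the property $f\ge p$ of the current set. One may therefore run (2) as long as it makes progress, and sweep only at its fixed points.

## 2.3. 0-1 LP PROBLEMS

We now take a linear problem on an arbitrary subset of the cube:

$$v=\min\{cx:\ Ax\ge b,\ x\in X\},\qquad X\subseteq\{0,1\}^n.\tag{7}$$

If $X=\{0,1\}^n$ and the $h_k$ are affine, each subproblem is a single 0-1 knapsack problem, as in [1].

**THEOREM 2.** *Let (7) be feasible, with $m\ge2$.*

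*(a) Suppose the entries of $c,A,b$ are integers of modulus less than $2^L$, where $L\ge1$. Then (3) closes the gap in at most*

$$2(n+1)(L+1)(nL+1)^{m-2}$$

*steps, using affine functions $h_k$ with integer coefficients of $O(m(L+\log n))$ bits. Moreover, for $0\le j\le L$, the first $2(n+1)(L+1-j)(nL+1)^{m-2}$ steps yield a feasible point and a lower bound whose values differ by at most $n(2^j-1)$.*

*(b) For fixed $m$ and arbitrary real data, (3) closes the gap with affine $h_k$ in $O((n^2\log n)^{m-1})$ steps.*

*In both cases, every minimizer of the last subproblem is optimal.*

**PROOF.** (a) For an integer vector $a$, put $a^{(j)}=\lfloor a/2^j\rfloor$ componentwise. On the cube,

$$2a^{(j+1)}x\le a^{(j)}x\le2a^{(j+1)}x+n,\qquad 0\le ax-2^ja^{(j)}x\le n(2^j-1).\tag{8}$$

*Short ladders.* Let $a$ be row $i$ of $A$. List the functions

$$a^{(j)}x-\lceil b_i/2^j\rceil-t\qquad(0\le j<L,\ \ 0\le t<n)$$

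in lexicographic order of $(j,t)$, and append the function with $(j,t)=(L,0)$. The first function is $s_i$.

If one of these functions vanishes at $x$, then $ax\ge2^ja^{(j)}x\ge b_i$. This is (L1).

For $j<L$ and $t<n-1$, (L2) follows from integrality. If the function with $j<L$ and $t=n-1$ is positive, then $a^{(j)}x\ge b_i/2^j+n$. By (8) and integrality, $a^{(j+1)}x\ge\lceil b_i/2^{j+1}\rceil$, as (L2) requires. The last function is never positive, since $a^{(L)}\le0$ and $\lceil b_i/2^L\rceil\ge0$.

We thus have ladders of length $nL+1$, and a sweep takes at most $2(nL+1)^{m-2}$ steps.

*Scaling the objective.* Put $v_j=\min_Sc^{(j)}x$. We run stages $j=L,L-1,\dots,0$. Stage $j$ begins with an integer $p$ such that

$$c^{(j)}x\ge p\ \text{ on the current set},\qquad v_j\le p+n.\tag{9}$$

For $j=L$ take $p=-n$, which works because $c^{(L)}\in\{-1,0\}^n$.

Sweep $e=c^{(j)}x-p$. In case (a) of Lemma 2, increase $p$ by one, which preserves (9), and sweep again. The current set contains $S$, so always $p\le v_j$. Hence case (b) occurs within $n+1$ sweeps, and then $p=v_j$. If $j>0$, (8) shows that $2v_j$ satisfies (9) for stage $j-1$.

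At the end of stage $j$ we have $cx\ge2^jv_j$ on the current set. Every minimizer $y$ of the last subproblem is feasible, and $cy\le2^jv_j+n(2^j-1)$ by (8). This proves the intermediate estimates. For $j=0$ it shows that the gap is closed and that $y$ is optimal.

All the functions to which Lemma 1 is applied take integer values of modulus at most $3n2^L$. So $M=3n2^L+1$ serves throughout, which gives the bound on the coefficients.

(b) We use the classical bound on the weights of threshold functions [11]. Given $w\in\mathbb R^q$, consider the following system in $u$, with $z$ ranging over $\{0,\pm1\}^q$:

$$zu\ge1\ \text{ if }zw>0,\qquad zu=0\ \text{ if }zw=0 .$$

Its solution set contains a multiple of $w$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple $\bar w$ of this vertex is integral, with entries of modulus at most $q!$. The numbers $z\bar w$ and $zw$ have the same sign for every $z\in\{0,\pm1\}^q$.

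Apply this to $c$ and to each row $(a,b_i)$ of $(A,b)$. We obtain integer data with $L=O(n\log n)$. The vector $\bar c$ orders the cube exactly as $c$ does, and $\bar ax-\bar b_i$ has the sign of $s_i(x)$.

Consequently $s_i$, followed by the short ladder of $\bar ax\ge\bar b_i$, is a ladder of length $nL+2$ for the original constraint. Run the stages above with $\bar c$ and these ladders, choosing $M$ as in Lemma 2. After at most $2(n+1)(L+1)(nL+2)^{m-2}$ steps, every final minimizer $y$ is feasible and $\bar cx\ge\bar cy$ on the current set. Hence $cx\ge cy=v$ on that set. //

### 2.3.1. Comparison with the Fixed Cut

Take $X=\{0,1\}^n$ with $n\ge2$, and the problem

$$\min\ \sum_{j=1}^n2^{j-1}x_j,\qquad 2x_1+x_n\ge1,\qquad -2x_1+x_n\ge-1.\tag{10}$$

A point is feasible exactly when $x_n=1$, so $v=2^{n-1}$. The objective is injective, so (H) holds.

Run (2) from $l(0)\le0$, and suppose that $l(k)\le k\le2^{n-1}-2$. The points of cost $k$ and $k+1$ both satisfy the cut. They have $x_n=0$ and different values of $x_1$, so their slack vectors are $(-1,1)$ and $(1,-1)$ in some order. Averaging their Lagrangean values gives $l(k+1)\le k+\frac12$.

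By induction, (2) needs at least $2^{n-1}$ steps. Theorem 2, with $L=n$, needs at most $2(n+1)^2$.

If the cost of $x_1$ is changed to zero, the same averaging applies to the two points of cost zero. Then (2) never rises above zero, while the bound of Theorem 2 is unchanged.

### 2.3.2. The Exponent Cannot Be Lowered

We prove the lower bound for a much wider class of methods. An *$r$-query* names affine functions $h,u_1,\dots,u_r$ on $\mathbb R^n$, with arbitrary real coefficients. Its answer is the lexicographically first minimizer of $h$ on

$$\{x\in X:\ u_1(x)\ge0,\dots,u_r(x)\ge0\},$$

or the statement that this set is empty.

By (4), the method of Theorem 2(a) needs one 1-query per step and no other access to $X$. If $r$-queries are allowed, with $r<m$, we may include $r-1$ of the constraints in $X$. For fixed $m$ and integer data of polynomial magnitude, $O((n\log n)^{m-r})$ such queries therefore suffice.

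**THEOREM 3.** *Fix $m>r\ge1$. There is a constant $\kappa>0$ such that, for all large $n$, there are data $c\in\{-1,0\}^n$, $A\in\{0,1\}^{m\times n}$ and $b\in\{0,\dots,n\}^m$ with the following properties.*

*(a) Suppose an algorithm, possibly randomized, sees $X$ only through at most $Q$ $r$-queries. If it returns $v$ with probability at least $2/3$ for every $X\subseteq\{0,1\}^n$ that makes (7) feasible, then*

$$Q\ge\kappa\,\frac{n^{m-r}}{(\log n)^{m+r+2}} .$$

*(b) There is a set $X_0\subseteq\{0,1\}^n$, making (7) feasible, on which every sequence (3) with affine $h_k$ and $l(0)=-\infty$ has $l(k)<v$ for all $k<\kappa\,n^{m-1}/(\log n)^{m+3}$. This holds even if the $h_k$ are chosen with full knowledge of $X_0$.*

We first describe the instance and then prove three lemmas. Logarithms are to base 2, and implied constants depend only on $m$.

Put $D=m+1$. We may assume $n=DB$ with $B$ even, by fixing fewer than $2D$ variables at zero. Split the coordinates into groups $0,\dots,m$ of size $B$, and let $\sigma_i(x)$ be the number of ones of $x$ in group $i$. The problem is

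$$\min\{-\sigma_0(x):\ \sigma_i(x)\ge B/2\ \ (1\le i\le m),\ x\in X\}.$$

Define

$$T=\{x\in\{0,1\}^n:\ \sigma_i(x)\ge B/2\ \ (0\le i\le m)\},\qquad X_0=\{0,1\}^n\setminus T .$$

On $X_0$ the optimum is $1-B/2$, and adding any point of $T$ lowers it. We shall show that one subproblem can rule out only a small part of $T$.

To measure parts of $T$ we use random chains, as in Lubell's proof of Sperner's theorem [12]. Let $R$ be the largest power of two with

$$32\,DR\log B\le B.\tag{11}$$

Thus $R=\Theta(n/\log n)$, and $2\le R\le B/8$ for large $n$.

Order each group uniformly at random, independently of the others. For $\ell\in\{0,\dots,R-1\}^D$, let $x(\ell)$ have ones exactly in the first $B/2+\ell_i$ positions of each group $i$. These $R^D$ points form a random grid $\Gamma\subseteq T$. Let $\nu$ be the law of $x(\ell)$ when $\ell$ is uniform and independent of the orders.

The first lemma says that an affine function has few orders of magnitude under $\nu$. It uses maximal dissociated sets, a device from inverse Littlewood–Offord theory [13].

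**LEMMA 3.** *There is $J=O((\log n)^2)$ with the following property. For every affine function $u$ there are at most $J$ intervals of the form $(a/3,a]$, $a>0$, such that*

$$\nu\{x:\ u(x)>0\text{ and }u(x)\text{ lies in none of these intervals}\}\le R^{-D}.$$

**PROOF.** Let $t$ be the least integer with $(B+1)^D(3/4)^t\le R^{-D}$. Then $t=O(\log n)$, so $t\le n$ for large $n$.

Write $u(x)=w_0+wx$. For a set $I$ of coordinates, let $\operatorname{sep}(I)$ be the least value of $|wz|$ over nonzero $z\in\{0,\pm1\}^n$ supported in $I$, with $\operatorname{sep}(\emptyset)=\infty$. Let $\lambda$ be the maximum of $\operatorname{sep}(I)$ over sets of size $t$, attained at $I_0$.

*Small values.* Given $\ell$, the point $x(\ell)$ is distributed as a vector of independent bits conditioned on each group sum being equal to its mean. The bits of group $i$ have mean $\frac12+\ell_i/B\in[\frac12,\frac34]$. An integral mean of a binomial law is a mode, so the conditioning event has probability at least $(B+1)^{-D}$.

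Once the coordinates outside $I_0$ are fixed, at most one assignment to $I_0$ gives $0<u\le\lambda$. For independent bits this event thus has probability at most $(3/4)^t$. Therefore

$$\nu\{0<u\le\lambda\}\le(B+1)^D(3/4)^t\le R^{-D}.$$

*Large values.* Take an inclusion-maximal set $I$ with $\operatorname{sep}(I)>\lambda$. Then $|I|<t$, by the definition of $\lambda$. By maximality, each $w_j$ with $j\notin I$ is within $\lambda$ of a $\{0,\pm1\}$-combination of the $w_i$, $i\in I$.

Put $\omega=(w_0,(w_i)_{i\in I})$. It follows that each point $x$ of the cube has an integer vector $\phi(x)$, with at most $t$ entries, each of modulus at most $n$, such that

$$|u(x)-\omega\,\phi(x)|\le n\lambda .$$

Let $q$ be the least positive integer with $2^q>(2nq+1)^t$. Then $q=O((\log n)^2)$. We claim that there are no points $x^1,\dots,x^q$ of the cube with

$$u(x^{j+1})\le u(x^j)/3\quad(j<q),\qquad u(x^q)>2nq\lambda .$$

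Suppose there were. Two of the $2^q$ subset sums of the vectors $\phi(x^j)$ would coincide. This gives a nonzero $\alpha\in\{0,\pm1\}^q$ with $\sum\alpha_j\phi(x^j)=0$, and hence $|\sum\alpha_ju(x^j)|\le nq\lambda$. But the modulus of this sum is at least half that of its first nonzero term, so it exceeds $nq\lambda$. This proves the claim.

Now repeatedly take the largest uncovered value $a>2nq\lambda$ of $u$ on the cube, and cover $(a/3,a]$. By the claim, this ends after fewer than $q$ intervals. A further $O(\log n)$ intervals cover $(\lambda,2nq\lambda]$, which is empty if $\lambda=0$. //

**LEMMA 4.** *If $Y\subseteq\{0,1\}^n$ and $\nu(Y)\ge2R^{-D}$, then there are $x,y^1,\dots,y^t\in Y$, with $t\le R$, such that*

$$x+\sum_{j=1}^t(y^j-x)\ \in\ \{0,1\}^n\setminus T .$$

**PROOF.** For distinct points $x,y\in\Gamma$, let $\delta=\max_i|\sigma_i(x)-\sigma_i(y)|$, so that $1\le\delta<R$. Say that $y$ is *below* $x$ if $\sigma_i(y)=\sigma_i(x)-\delta$ for some $i$.

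Of any two distinct grid points, at least one is below the other. So at most one point of $Y\cap\Gamma$ has no point of $Y\cap\Gamma$ below it. Hence, with probability at least $\nu(Y)-R^{-D}\ge\nu(Y)/2$, the point $x(\ell)$ belongs to $Y$ and has a point of $Y\cap\Gamma$ below it.

We can therefore fix $x\in Y$, with $\nu(x)>0$, for which this event has probability at least $1/2$ conditionally on $x(\ell)=x$. There are $D$ groups and at most $\log B$ dyadic ranges for $\delta$. So we can also fix a group $i$ and a power of two $\gamma$, with $1\le\gamma<R$, having the following property. With conditional probability at least $1/(2D\log B)$, some $y\in Y\cap\Gamma$ satisfies

$$\sigma_i(y)\le\sigma_i(x)-\gamma,\qquad\max_a|\sigma_a(y)-\sigma_a(x)|<2\gamma.\tag{12}$$

A *window* is a set of coordinates consisting, in every group, of $2\gamma$ ones of $x$ and $2\gamma$ zeros of $x$. Call it *good* if some $y\in Y$ with $\sigma_i(y)\le\sigma_i(x)-\gamma$ agrees with $x$ outside it.

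Conditionally on $x(\ell)=x$, the ones and the zeros of each group are ordered uniformly and independently. The last $2\gamma$ ones and the first $2\gamma$ zeros of each group thus form a uniformly random window. This window is good whenever (12) occurs. So at least a fraction $1/(2D\log B)$ of all windows are good.

Each group contains at least $B/4$ ones and at least $B/4$ zeros of $x$. We can therefore draw $\lfloor B/(8\gamma)\rfloor\ge B/(16\gamma)$ pairwise disjoint windows, each uniformly distributed. By (11), the expected number of good ones is at least

$$\frac{B}{32D\gamma\log B}\ \ge\ \frac R\gamma .$$

Hence there exist $t=R/\gamma$ disjoint good windows, with corresponding points $y^1,\dots,y^t$. The vectors $y^j-x$ have disjoint supports, so $x'=x+\sum_j(y^j-x)$ is a point of the cube. Finally $\sigma_i(x')\le\sigma_i(x)-R<B/2$, so $x'\notin T$. //

**LEMMA 5.** *There is $\varepsilon_r=O\big((\log n)^{m+r+2}/n^{m-r}\big)$ such that $\nu(C)\le\varepsilon_r$ whenever $C\subseteq T$ and $C$ is the intersection of $\{0,1\}^n$ with at most $r+1$ halfspaces, open or closed.*

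**PROOF.** The cube is finite, so we may write $C=\{x\in\{0,1\}^n:u_0(x)\ge0,\dots,u_r(x)\ge0\}$ with affine $u_i$.

For each $u_i$, cut every interval $(a/3,a]$ of Lemma 3 into $2R$ pieces of length $a/(3R)$. Count $\{0\}$ as one more piece. If $u_i(x)$ and $u_i(y)$ lie in the same piece, then

$$u_i(y)-u_i(x)\ge-u_i(x)/R.\tag{13}$$

Choose one piece for each $i$, and let $Y$ be the set of points of the cube whose values lie in the chosen pieces. Suppose $\nu(Y)\ge2R^{-D}$. Lemma 4 gives a point $x'=x+\sum_{j\le t}(y^j-x)$ of the cube outside $T$. By (13),

$$u_i(x')\ge(1-t/R)\,u_i(x)\ge0\quad\text{for every }i .$$

Thus $x'\in C$, which contradicts $C\subseteq T$. So $\nu(Y)<2R^{-D}$.

Summing over the choices of pieces, and adding the exceptional sets of Lemma 3, we obtain

$$\nu(C)\le\big[\,2(2RJ+1)^{r+1}+r+1\,\big]R^{-D}=O(J^{r+1}R^{\,r-m}).$$

The values of $J$ and $R$ give the stated bound. //

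**PROOF OF THEOREM 3.** (a) Consider a query and its answer on $X_0$. Let $C$ be the set of points of the cube that satisfy its side constraints and would be preferred to that answer. If the answer is "empty", impose only the side constraints.

Ordering the cube by $h$, with lexicographic tie breaking, is the same as ordering it by a small affine perturbation of $h$. So $C$ is cut out by at most $r+1$ halfspaces. It misses $X_0$, so $C\subseteq T$ and $\nu(C)\le\varepsilon_r$. For $p\in T\setminus C$, the query has the same answer on $X_0\cup\{p\}$ as on $X_0$.

Draw $p$ from $\nu$, and run the algorithm on $X_0$ and on $X_0\cup\{p\}$ with the same random choices. The two runs differ with probability at most $Q\varepsilon_r$. The first returns $1-B/2$ with probability at least $2/3$, and the second does so with probability at most $1/3$. Hence $Q\varepsilon_r\ge1/3$.

(b) Take $X=X_0$ and suppose that $l(k)=v$. Then $F[f,X(j)]=v$ for some $j<k$. End the sequence at that point with $h_j=f$ and $\beta_j=v$.

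Let $H_0$ be the cube, and let $H_{i+1}=\{x\in\{0,1\}^n:h_i(x)\ge\beta_i\}$. Thus $X(i)=X_0\cap H_i$. Choose multipliers $d_i$ attaining $F[h_i,X(i)]$, and put

$$C_i=\{x\in H_i:\ h_i(x)-d_i\,s(x)<\beta_i\}\qquad(0\le i\le j).$$

Each $C_i$ misses $X_0$ and is cut out by at most two halfspaces. So $\nu(C_i)\le\varepsilon_1$.

Every $p\in T$ has $f(p)<v$, so it lies in $H_0$ but not in $H_{j+1}$. It therefore lies in $H_i\setminus H_{i+1}$ for some $i\le j$. Since $s(p)\ge0$, it lies in $C_i$. The sets $C_i$ thus cover $T$, and $k\ge j+1\ge1/\varepsilon_1$. //

## 2.4. GEOMETRIC INTERPRETATIONS

For problem (7) and affine $h$, linear programming duality gives

$$F[h,Y]=\min\{h(x):\ x\in\operatorname{Co}(Y),\ Ax\ge b\},$$

where Co denotes the convex hull. Each cut in (3) therefore supports the polytope $\operatorname{Co}(X(k))\cap\{Ax\ge b\}$. Recursion (2) always takes the supporting hyperplane parallel to the objective. It stalls when infeasible points on that hyperplane have an average that satisfies $Ax\ge b$.

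For example, take (10) with $n=2$ and with the cost of $x_1$ set to zero. The points $(0,0)$ and $(1,0)$ are infeasible, but their midpoint satisfies both constraints. The loading step tilts the cut towards the first constraint, which removes $(0,0)$. The remaining point of cost zero violates the second constraint, so the test step removes it.

With more constraints, the rungs divide a level of the objective into slices on which all but two constraints hold automatically. The same two moves clear one slice at a time.

The lower bound comes from the same picture. A step certifies that a wedge, the intersection of two halfspaces, contains no point of $X$. The values $(\sigma_0,\dots,\sigma_m)$ on $T$ fill a grid of dimension $m+1$. By Lemma 5, one wedge accounts for about as much of this grid as a two-dimensional slice does, however it is tilted. This leaves the exponent $m-1$.

## 2.5. CONCLUSIONS

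A single moving cut removes the level set hypothesis from the convergence theorem of [1]. For 0-1 LP's with a fixed number of constraints, it also replaces an exponential number of steps by a polynomial one.

For fixed $m>r\ge1$, integer data of polynomial magnitude and arbitrary $X\subseteq\{0,1\}^n$, the worst-case number of linear subproblems with $r$ side constraints is $n^{m-r}$, up to logarithmic factors.

The subproblems remain NP-hard in general, their coefficients are longer than those of the data, and we make no claim about practical speed. Two questions are left open. Theorem 3 uses a proper subset of the cube, and we do not know whether its part (b) can hold with $X=\{0,1\}^n$. For unrestricted real data, Theorems 2 and 3 place the best exponent between $m-1$ and $2(m-1)$, and its exact value is unknown.

## 2.6. REFERENCES

[1] Bárcia, P., "Bound improving sequences: a tool for discrete programming", Working Paper 18, Faculdade de Economia, Universidade Nova de Lisboa, 1984.

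[2] Bárcia, P., Holm, S., "A revised bound improvement sequence algorithm", European Journal of Operational Research 36, 1988.

[3] Bárcia, P., Paixão, J., "Combining surrogate duality with improving sequences for integer programming", Working Paper 91, Faculdade de Economia, Universidade Nova de Lisboa, 1988.

[4] Li, D., Wang, J., Sun, X. L., "Computing exact solution to nonlinear integer programming: convergent Lagrangian and objective level cut method", Journal of Global Optimization 39, 2007.

[5] Conforti, M., De Santis, M., Di Summa, M., Rinaldi, F., "Scanning integer points with lex-inequalities: a finite cutting plane algorithm for integer programming with linear objective", arXiv:1811.02345.

[6] Hansen, K. A., Podolskii, V. V., "Exact threshold circuits", IEEE Conference on Computational Complexity, 2010.

[7] Nederlof, J., van Leeuwen, E. J., van der Zwaan, R., "Reducing a target interval to a few exact queries", arXiv:1208.4225.

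[8] Eisenbrand, F., Schulz, A. S., "Bounds on the Chvátal rank of polytopes in the 0/1-cube", Combinatorica 23, 2003.

[9] Galesi, N., Pudlák, P., Thapen, N., "The space complexity of cutting planes refutations", Conference on Computational Complexity, 2015.

[10] Bradley, G. H., "Transformation of integer programs to knapsack problems", Discrete Mathematics 1, 1971.

[11] Muroga, S., "Threshold Logic and Its Applications", Wiley, 1971.

[12] Lubell, D., "A short proof of Sperner's lemma", Journal of Combinatorial Theory 1, 1966.

[13] Tao, T., Vu, V., "Inverse Littlewood–Offord theorems and the condition number of random discrete matrices", Annals of Mathematics 169, 2009.
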